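# THE MAXIMAL ELEMENTS OF SOME WOLFE-TYPE DUAL PROBLEMS IN MULTIOBJECTIVE OPTIMIZATION

Claude

*Autonomous unpublished manuscript*

Boţ and Wanka proved that the conjugate duals $(D_1)$, $(D_\alpha)$ and $(D_{FL})$ of a finite-dimensional multiobjective problem with cone constraints have the same maximal values. We extend this equality to a family of smaller duals $(D^\varepsilon)$, $0<\varepsilon\le\infty$, in which the free vector variable of $(D_1)$ is eliminated. For $\varepsilon=\infty$ it holds for arbitrary proper objectives and real-valued constraints. For finite $\varepsilon$ it holds when the problem is convex and the objectives are real-valued.

We then extend it to Wolfe's dual, whose image set lies in all the others. Here we assume convexity, a common relative interior point of the objective domains, and an attainment condition which holds whenever the joint upper image of objectives and constraints is closed. No Slater or second-order condition is needed. The attainment condition is also necessary if the equality is to hold, with primal attainment, for every right-hand side.

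**Keywords:** Conjugate duality; Wolfe duality; Converse duality; Sets of maximal elements

**Mathematics Subject Classification:** 49N15, 90C25, 90C29

## 1 Introduction

This paper asks how far a multiobjective dual problem can be reduced without changing its set of maximal values. The starting point is the main result of Boţ and Wanka [1]. The image sets of their duals $(D_1)$, $(D_\alpha)$ and $(D_{FL})$ may differ, but
$$\operatorname{vmax}D_1=\operatorname{vmax}D_\alpha=\operatorname{vmax}D_{FL}\tag{1.1}$$
holds without any convexity or regularity. Each of these duals has a vector variable restricted by only one linear relation. Consequently every element of the largest image set lies below an element of the smallest, and the proof of (1.1) rests on this.

The comparison was continued in [2], which brings in the duals of Wolfe and Weir–Mond (cf. [4], [5], [6]), and in the monograph [3]. Wolfe-type vector duals were developed further in [7]. For linear problems, the dual of Hamel et al. [8] uses matrix multipliers and no free vector, and it has the same maximal values as the larger duals (cf. [9]). For nonlinear problems, the converse theorems for Wolfe's dual that we know follow the pattern of [10] and require strict convexity or a nonsingular Hessian. To our knowledge, Wolfe's dual has not been added to (1.1) without such hypotheses.

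After recalling the three duals, we introduce problems $(D^\varepsilon)$ lying between Wolfe's dual $(D_W)$ and $(D_1)$. The domination property just described fails for them, so other arguments are needed. We add $(D^\infty)$ to (1.1) in the full generality of [1] (Theorem 4.3), and every $(D^\varepsilon)$ for real-valued convex data (Theorem 4.4). Finally, we add $(D_W)$ under the assumptions $(A_f)$, $(A_g)$ and $(A_M)$ below (Theorems 5.4 and 5.5).

The primal problem is
$$(P)\qquad \operatorname*{v-min}_{x\in\mathcal A}f(x),\qquad \mathcal A=\Big\{x\in\bigcap_{j=1}^m\operatorname{dom}f_j:\ g(x)\in-K\Big\}.$$
Here $f=(f_1,\dots,f_m)^T$, the functions $f_j:\mathbb R^n\to\mathbb R\cup\{+\infty\}$ are proper, and $g:\mathbb R^n\to\mathbb R^k$. The cone $K\subseteq\mathbb R^k$ is closed and convex, with nonempty interior and dual cone $K^*$. Vector inequalities are componentwise, and
$$e=(1,\dots,1)^T,\qquad \Delta=\{\lambda\in\operatorname{int}\mathbb R^m_+:e^T\lambda=1\}.$$

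**DEFINITION 1.1** A vector $y'$ *dominates* $y$ if $y'\ge y$ and $y'\ne y$. For $D\subseteq\mathbb R^m$, the set of elements of $D$ not dominated by any element of $D$ is denoted by $\operatorname{vmax}D$.

Proper efficiency is meant in the sense of Geoffrion [11]. Every minimizer of $\lambda^Tf$ over $\mathcal A$ with $\lambda\in\Delta$ is properly efficient, and for convex problems all properly efficient points arise in this way.

The joint upper image of the data is
$$M=\{(z,w)\in\mathbb R^m\times\mathbb R^k:\ f(x)\le z,\ w-g(x)\in K\text{ for some }x\in\mathbb R^n\}.$$

**DEFINITION 1.2** A point of the closure $\overline M$ is *supported* by $(\lambda,q)\in\Delta\times K^*$ if it minimizes $\lambda^Tz+q^Tw$ over $\overline M$. It is *supported* if such a pair exists.

The following assumptions are in force only where they are named. The first three come from [1].

- $(A_f)$ The functions $f_j$ are convex and $\bigcap_j\operatorname{ri}(\operatorname{dom}f_j)\neq\emptyset$.
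- $(A_g)$ The function $g$ is $K$-convex, i.e. $q^Tg$ is convex for all $q\in K^*$.
- $(A_{CQ})$ Some $x'\in\bigcap_j\operatorname{ri}(\operatorname{dom}f_j)$ satisfies $g(x')\in-\operatorname{int}K$.
- $(A_M)$ Every supported point of $\overline M$ belongs to $M$.

## 2 The duals $(D_1)$, $(D_\alpha)$ and $(D_{FL})$ and their maximal elements

We write $\varphi^*$ for the conjugate of $\varphi$ and $\chi_S$ for the indicator function of $S$. Three facts from [12] will be used.

- **(R1)** (Theorems 16.4 and 23.8) Let finitely many proper convex functions $\varphi_i$ have a common point in the relative interiors of their domains. Then $(\sum\varphi_i)^*(u)=\min\{\sum\varphi_i^*(u_i):\sum u_i=u\}$ and $\partial(\sum\varphi_i)=\sum\partial\varphi_i$.
- **(R2)** (Theorem 21.1) If the maximum of two real-valued convex functions on $\mathbb R^n$ is nonnegative, then so is some convex combination of them.
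- **(R3)** (Theorems 23.4 and 23.5) If $H$ is proper, convex and lower semicontinuous and $u\in\operatorname{ri}(\operatorname{dom}H^*)$, then the supremum defining $H^*(u)$ is attained.

For $p=(p_1,\dots,p_m)\in(\mathbb R^n)^m$ and a weight vector $\lambda$, put $s=\sum_i\lambda_ip_i$. The problem $(D_1)$ maximizes the vector with components
$$-f_j^*(p_j)-(q^Tg)^*(-s)+t_j,\qquad j=1,\dots,m,$$
over all $p$, $q\in K^*$, $\lambda\in\Delta$ and $t\in\mathbb R^m$ with $\lambda^Tt=0$. The problem $(D_{FL})$ maximizes $y\in\mathbb R^m$ subject to
$$q\in K^*,\qquad\lambda\in\Delta,\qquad \lambda^Ty\le-\sum_j\lambda_jf_j^*(p_j)-(q^Tg)^*(-s).$$
We have normalized $\lambda$, which by homogeneity changes neither image set.

For $\alpha:\operatorname{int}\mathbb R^m_+\to\mathbb R^m_+$ with $\lambda^T\alpha(\lambda)\equiv1$, the problem $(D_\alpha)$ has the objectives $-f_j^*(p_j)-(q_j^Tg)^*(-\alpha_j(\lambda)s)+t_j$. Its constraints are $\lambda\in\operatorname{int}\mathbb R^m_+$, $\sum_j\lambda_jq_j\in K^*$ and $\lambda^Tt=0$.

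The symbols $D_1$, $D_\alpha$, $D_{FL}$ denote the sets of objective values lying in $\mathbb R^m$, and the same convention applies to later duals. By [1, Section 5], $D_1\subseteq D_\alpha\subseteq D_{FL}$ and (1.1) holds. We denote the common set in (1.1) by $E$.

**DEFINITION 2.1** A *certificate* $c=(\lambda,q,\ell_0,\dots,\ell_m)$ consists of $\lambda\in\Delta$, $q\in K^*$ and affine functions
$$\ell_0\le q^Tg,\qquad \ell_j\le f_j\quad(j=1,\dots,m),$$
such that $\ell_0+\sum_{j=1}^m\lambda_j\ell_j$ is a constant, denoted by $v(c)$. We put
$$L_c(x)=\big(\ell_j(x)+\ell_0(x)\big)_{j=1}^m,\qquad \Gamma_c(x)=\lambda^Tf(x)+q^Tg(x)-v(c)\in[0,+\infty].$$
The certificate is *tight* if each of its affine functions is the largest minorant with its gradient.

Note that $\lambda^TL_c\equiv v(c)$. The tight certificates are those of the form
$$\ell_j(x)=p_j^Tx-f_j^*(p_j),\qquad \ell_0(x)=-s^Tx-(q^Tg)^*(-s)\tag{2.1}$$
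with finite conjugate values. Any certificate can be made tight by raising its constant terms. This does not decrease $L_c$ or $v(c)$ and does not increase $\Gamma_c$. Hence $y\in D_{FL}$ if and only if $\lambda^Ty\le v(c)$ for some certificate $c$.

**PROPOSITION 2.1** *A vector $y\in D_{FL}$ belongs to $E$ if and only if $\lambda^Ty\ge v(c)$ for every certificate $c=(\lambda,q,\ell_0,\dots,\ell_m)$.*

**Proof** If $\lambda^Ty<v(c)$, then $y+\xi e\in D_{FL}$ for small $\xi>0$, so $y$ is not maximal. Conversely, if $y'\in D_{FL}$ dominates $y$, then a certificate $c$ for $y'$ satisfies $\lambda^Ty<\lambda^Ty'\le v(c)$. $\square$

## 3 The family of multiobjective duals $(D^\varepsilon)$ and the Wolfe dual $(D_W)$

In $(D_1)$ we now allow only vectors $t$ of the form $t_j=(p_j-s)^Tx$ with $x\in\mathbb R^n$. They automatically satisfy $\lambda^Tt=0$. The resulting problem is
$$(D^\infty)\qquad\operatorname*{v-max}_{(x,p,q,\lambda)\in\mathcal B^\infty}h(x,p,q,\lambda),$$
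where
$$h_j(x,p,q,\lambda)=-f_j^*(p_j)-(q^Tg)^*(-s)+(p_j-s)^Tx,$$
and $\mathcal B^\infty$ consists of all $(x,p,q,\lambda)$ with $q\in K^*$, $\lambda\in\Delta$ and $h(x,p,q,\lambda)\in\mathbb R^m$.

For $0<\varepsilon<\infty$, the problem $(D^\varepsilon)$ has the additional constraint
$$\lambda^Tf(x)+q^Tg(x)-\lambda^Th(x,p,q,\lambda)<\varepsilon .$$
Its left-hand side is a weighted sum of the gaps in Young's inequalities at $x$. Thus it is an approximate stationarity condition in the spirit of [13]. By (2.1),
$$D^\infty=\{L_c(x):c\text{ tight},\ x\in\mathbb R^n\},\qquad D^\varepsilon=\{L_c(x):c\text{ tight},\ \Gamma_c(x)<\varepsilon\}.\tag{3.1}$$

Requiring the gaps to vanish gives Wolfe's dual
$$(D_W)\qquad\operatorname*{v-max}_{(x,q,\lambda)\in\mathcal B_W}\ f(x)+\big(q^Tg(x)\big)e,$$
$$\mathcal B_W=\Big\{(x,q,\lambda):\ q\in K^*,\ \lambda\in\Delta,\ 0\in\sum_j\lambda_j\partial f_j(x)+\partial(q^Tg)(x)\Big\},$$
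where $\partial$ is the subdifferential of convex analysis.

**PROPOSITION 3.1** *For $0<\varepsilon\le\varepsilon'\le\infty$ we have*
$$D_W\subseteq D^\varepsilon\subseteq D^{\varepsilon'}\subseteq D_1\subseteq D_\alpha\subseteq D_{FL}.$$

**Proof** For $(x,q,\lambda)\in\mathcal B_W$, choose $p_j\in\partial f_j(x)$ with $-s\in\partial(q^Tg)(x)$. The certificate (2.1) then satisfies $\ell_j(x)=f_j(x)$ and $\ell_0(x)=q^Tg(x)$. So $\Gamma_c(x)=0$, and $L_c(x)$ is the value of the Wolfe objective. The other inclusions hold by construction or by [1]. $\square$

The next statement is classical for $(D_W)$ (cf. [5], [7]).

**THEOREM 3.2 (weak and strong duality)** *Let $D$ be $D_W$ or $D^\varepsilon$ with $0<\varepsilon\le\infty$. No element of $D$ dominates a vector $f(x)$ with $x\in\mathcal A$. If $(A_f)$, $(A_g)$ and $(A_{CQ})$ hold and $\bar x$ is properly efficient, then $f(\bar x)\in\operatorname{vmax}D$.*

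**Proof** For $x\in\mathcal A$ and $y=L_c(x')$ we have $\lambda^Ty=v(c)\le\lambda^Tf(x)$, which gives the first claim.

Under the three assumptions, $\bar x$ minimizes $\lambda^Tf$ over $\mathcal A$ for some $\lambda\in\Delta$. By [1, Theorem 2.2(a)], there are $q\in K^*$ and $p_j\in\partial f_j(\bar x)$ with $q^Tg(\bar x)=0$ and $-s\in\partial(q^Tg)(\bar x)$. Hence $f(\bar x)\in D_W\subseteq D$, and this vector is maximal by the first claim. $\square$

**Example 3.1** Take $m=2$, $n=k=1$, $K=\mathbb R_+$, $f\equiv0$ and $g\equiv-1$. Finite conjugate values force $p=0$, so
$$D^\infty=\{-qe:q\ge0\},\qquad D_1=\bigcup_{\lambda\in\Delta}\{y:\lambda^Ty\le0\}.$$
The first set is a half-line, while the second has interior points. The vector $(1,-1)^T\in D_1$ lies below no element of $D^\infty$. So the argument used for (1.1) in [1] does not apply to the new duals.

## 4 The relations between the duals $(D^\varepsilon)$ and $(D_1)$, $(D_\alpha)$, $(D_{FL})$

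We must improve a non-maximal value without a free vector variable. To do so, we solve a scalar problem on the affine set where $L_c$ takes this value, and absorb the multipliers of that set into the weights.

**LEMMA 4.1** *Let $S\subseteq\mathbb R^n$ be a nonempty affine set, let $\varphi_0,\dots,\varphi_m:\mathbb R^n\to[0,\infty)$ be convex, and let $\gamma=\inf_S\sum_j\varphi_j$. For every $\eta>0$ there are $x^*\in S$ and affine functions $a_j\le\varphi_j$ on $\mathbb R^n$ such that*
$$\sum_{j=0}^ma_j=\gamma\ \text{ on }S,\qquad a_j(x^*)\ge0\ \ (j=0,\dots,m),\qquad \sum_{j=0}^m\varphi_j(x^*)<\gamma+\eta.$$

**Proof** By (R1) there are vectors $u_j$, with sum $u$, such that
$$\sum_j\varphi_j^*(u_j)+\chi_S^*(-u)=-\gamma.$$
All terms are finite. Since $S$ is affine, $u^Tx=-\chi_S^*(-u)$ on $S$. Hence the minorants $a_j(x)=u_j^Tx-\varphi_j^*(u_j)$ have sum $\gamma$ on $S$. Write $a=(a_0,\dots,a_m)$.

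Let $(x^i)\subseteq S$ be a minimizing sequence for $\sum_j\varphi_j$. The nonnegative numbers $\varphi_j(x^i)-a_j(x^i)$ tend to zero, since their sum does. The numbers $\varphi_j(x^i)$ are nonnegative and bounded. So, along a subsequence, $a(x^i)\to b\ge0$. The set $a(S)$ is affine and therefore contains $b$.

The function
$$\rho(b')=\inf\Big\{\sum_j\varphi_j(x):x\in S,\ a(x)=b'\Big\}$$
is finite and convex on $a(S)$, hence continuous there. Thus $\rho(b)=\lim\rho(a(x^i))\le\gamma$. It remains to choose $x^*\in S$ with $a(x^*)=b$ and $\sum_j\varphi_j(x^*)<\gamma+\eta$. $\square$

**PROPOSITION 4.2** *Let $c=(\lambda,q,\ell_0,\dots,\ell_m)$ be a certificate, $y\in L_c(\mathbb R^n)$ and $S=L_c^{-1}(y)$. Let $r\in K^*$, and let $F_1,\dots,F_m,G,G'$ be real-valued convex functions on $\mathbb R^n$ with*
$$\ell_j\le F_j\le f_j,\qquad \ell_0\le G\le q^Tg,\qquad G'\le r^Tg.$$
*Put $\Psi=\sum_j\lambda_jF_j+\max\{G,G'\}-v(c)$, and suppose that $\gamma=\inf_S\Psi>0$.*

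*Then there are $x^*\in S$ and a tight certificate $\hat c$ such that $L_{\hat c}(x^*)$ dominates $y$. If $F_j=f_j$ for all $j$ and $G=q^Tg$, then for any $\eta>0$ they can be chosen with $\Gamma_{\hat c}(x^*)<\gamma+\eta$.*

**Proof** Fix $\eta>0$ and apply Lemma 4.1 to
$$\varphi_0=\max\{G,G'\}-\ell_0,\qquad\varphi_j=\lambda_j(F_j-\ell_j)\quad(j=1,\dots,m),\tag{4.1}$$
whose sum is $\Psi$. We obtain $x^*$ and $a_0,\dots,a_m$. Apply (R2) to $G-\ell_0-a_0$ and $G'-\ell_0-a_0$. This gives $\tilde q\in K^*$, on the segment between $q$ and $r$, such that
$$\ell_0+a_0\le\tilde q^Tg,\qquad \ell_j+a_j/\lambda_j\le f_j\quad(j=1,\dots,m).\tag{4.2}$$

The affine function $\sum_ja_j-\gamma$ vanishes on the nonempty solution set of $L_c(x)=y$. So there is $\omega\in\mathbb R^m$ with
$$\sum_{j=0}^ma_j=\gamma+\omega^T(L_c-y)\quad\text{on }\mathbb R^n.$$

Take $R$ so large that $\nu:=R\lambda-\omega\ge\lambda$. Put $N=e^T\nu\ge1$ and define
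$$\hat\lambda=\frac\nu N,\qquad \hat q=q+\frac{\tilde q-q}N,\qquad \hat\ell_0=\ell_0+\frac{a_0}N,\qquad \hat\ell_j=\ell_j+\frac{a_j}{\nu_j}.$$
Convex combinations of (4.2) with $\ell_0\le q^Tg$ and $\ell_j\le f_j$ give $\hat\ell_0\le\hat q^Tg$ and $\hat\ell_j\le f_j$. Furthermore,
$$N\Big(\hat\ell_0+\sum_{j=1}^m\hat\lambda_j\hat\ell_j\Big)=\nu^TL_c+\sum_{j=0}^ma_j=Rv(c)+\gamma-\omega^Ty$$
is constant. We have therefore defined a certificate $c_R$.

The $j$-th component of $L_{c_R}(x^*)$ is
$$y_j+\frac{a_j(x^*)}{\nu_j}+\frac{a_0(x^*)}N .$$
The numbers $a_0(x^*),\dots,a_m(x^*)$ are nonnegative and have sum $\gamma>0$. Hence $L_{c_R}(x^*)$ dominates $y$.

As $R\to\infty$, we have $\hat\lambda\to\lambda$, $\hat q\to q$ and $v(c_R)=\hat\lambda^TL_{c_R}(x^*)\to v(c)$. If $F_j=f_j$ and $G=q^Tg$, it follows that
$$\Gamma_{c_R}(x^*)\to\Gamma_c(x^*)\le\Psi(x^*)<\gamma+\eta.$$
Choose $R$ large enough and let $\hat c$ be obtained by making $c_R$ tight. $\square$

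The first main result needs no assumption beyond those of (1.1).

**THEOREM 4.3** *For every problem $(P)$ and every $\alpha$,*
$$\operatorname{vmax}D^\infty=\operatorname{vmax}D_1=\operatorname{vmax}D_\alpha=\operatorname{vmax}D_{FL}.$$

**Proof** "$E\subseteq\operatorname{vmax}D^\infty$". Let $y\in E$. By Proposition 2.1 there is a tight certificate $c$ with $\lambda^Ty=v(c)$.

Suppose that $y$ is not in the affine set $L_c(\mathbb R^n)$. Then some $\omega\in\mathbb R^m$ satisfies $\omega^T(L_c-y)\equiv1$. For large $R$ the vector $\nu=R\lambda+\omega$ has positive components, and $\nu^TL_c\equiv\nu^Ty+1$. Replacing $\lambda$ by $\hat\lambda=\nu/e^T\nu$ in $c$ therefore gives a certificate whose value exceeds $\hat\lambda^Ty$. This contradicts Proposition 2.1.

So $y\in L_c(\mathbb R^n)\subseteq D^\infty$. Being maximal in the larger set $D_{FL}$, it is maximal in $D^\infty$.

"$\operatorname{vmax}D^\infty\subseteq E$". Let $y=L_c(x)\in D^\infty\setminus E$ and $S=L_c^{-1}(y)$. By Proposition 2.1 there is a certificate $c'=(\lambda',q',\ell_0',\dots,\ell_m')$ with $\beta:=v(c')-\lambda'^Ty>0$. On $S$ we have
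$$\beta=\lambda'^T(L_{c'}-L_c)=(\ell_0'-\ell_0)+\sum_{j=1}^m\lambda_j'(\ell_j'-\ell_j).\tag{4.3}$$

In Proposition 4.2 take
$$F_j=\max\{\ell_j,\ell_j'\},\qquad G=\ell_0,\qquad G'=\ell_0',\qquad r=q'.$$
With the nonnegative functions (4.1), relation (4.3) gives, on $S$,
$$\beta\le\varphi_0+\sum_{j=1}^m\frac{\lambda_j'}{\lambda_j}\varphi_j\le C\Psi,\qquad C=\max\{1,\lambda_1'/\lambda_1,\dots,\lambda_m'/\lambda_m\}.$$
Thus $\gamma\ge\beta/C>0$, and an element of $D^\infty$ dominates $y$. $\square$

**THEOREM 4.4** *If the functions $f_j$ are real-valued and convex and $(A_g)$ holds, then $\operatorname{vmax}D^\varepsilon=E$ for every $\varepsilon>0$.*

**Proof** By Theorem 4.3 we may assume $\varepsilon<\infty$.

"$E\subseteq\operatorname{vmax}D^\varepsilon$". Let $y\in E$. By Theorem 4.3, the set $S=L_c^{-1}(y)$ is nonempty for some tight certificate $c$. In Proposition 4.2 take $F_j=f_j$, $G=G'=q^Tg$ and $r=q$, so that $\Psi=\Gamma_c$.

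If $\inf_S\Gamma_c$ were positive, an element of $D^\infty\subseteq D_{FL}$ would dominate $y$. So this infimum is zero, and $y\in D^\varepsilon$ by (3.1). Maximality follows from $D^\varepsilon\subseteq D_{FL}$.

"$\operatorname{vmax}D^\varepsilon\subseteq E$". Let $y=L_c(x)\notin E$, with $c$ tight and $\Gamma_c(x)<\varepsilon$. Choose $S$, $c'$ and $\beta$ as in (4.3). For $\tau\in(0,1]$ take
$$F_j=f_j,\qquad G=q^Tg,\qquad G'=(1-\tau)\ell_0+\tau\ell_0',\qquad r=(1-\tau)q+\tau q'.$$
As $\tau\downarrow0$, we have $G'(x)\to\ell_0(x)\le G(x)$, and hence $\Psi(x)\to\Gamma_c(x)$. Fix $\tau$ with $\Psi(x)<\varepsilon$.

Since $\varphi_0\ge\tau(\ell_0'-\ell_0)$ and $F_j\ge\ell_j'$, relation (4.3) gives $\beta\le(C/\tau)\Psi$ on $S$. Therefore $0<\gamma<\varepsilon$. Proposition 4.2 with $\eta=\varepsilon-\gamma$ provides an element of $D^\varepsilon$ that dominates $y$. $\square$

**Example 4.1** In Theorem 4.4, real-valuedness cannot be replaced by $(A_f)$. Let $K=\mathbb R_+$, $g\equiv-1$ and
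$$Q=\{x\in\mathbb R^2:x_1>0,\ x_1x_2\ge1\},\qquad f_1=x_1+\chi_Q,\qquad f_2=-x_1+\chi_Q.$$
Every certificate satisfies $v(c)\le(\lambda_1-\lambda_2)x_1$ for all $x_1>0$, so $v(c)\le0$. The value $0$ is reached with $\lambda=e/2$, $q=0$, $\ell_0=0$ and $\ell_1=-\ell_2=x_1$. Hence $0\in E$.

If $\Gamma_c(x)<\infty$, then $x\in Q$, and the second component of $L_c(x)$ is at most $-x_1-q<0$. So $0\notin D^\varepsilon$ for every finite $\varepsilon$.

## 5 The relations between the duals $(D_W)$ and $(D_1)$, $(D_\alpha)$, $(D_{FL})$

In this section $(A_f)$ and $(A_g)$ are assumed throughout, so $M$ is nonempty and convex. For $(\lambda,q)\in\Delta\times K^*$ put
$$\theta(\lambda,q)=\inf_{x\in\mathbb R^n}\big[\lambda^Tf(x)+q^Tg(x)\big]=\inf_{(z,w)\in\overline M}\big[\lambda^Tz+q^Tw\big].$$
By (R1), $(x,q,\lambda)\in\mathcal B_W$ if and only if $x$ attains the first infimum.

We begin with two situations in which $(A_M)$ holds.

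**PROPOSITION 5.1** *The set $M$ is closed, and so $(A_M)$ holds, in each of the following cases.*

*(a) The functions $f_j$ are lower semicontinuous, and $\{x\in\mathcal A:f(x)\le y\}$ is nonempty and bounded for some $y\in\mathbb R^m$.*

*(b) $K=\mathbb R^k_+$, and all components of $f$ and $g$ are convex polynomials.*

**Proof** (a) The set $M$ is the projection of the closed convex set
$$\{(x,z,w):f(x)\le z,\ q^Tg(x)\le q^Tw\text{ for all }q\in K^*\}.$$
Its section at $(z,w)=(y,0)$ is nonempty and bounded. So the kernel of the projection contains no nonzero recession direction of this set, and the projection is closed by [12, Theorem 9.1].

(b) A convex polynomial that is bounded below on a nonempty set defined by finitely many convex polynomial inequalities attains its infimum there [14]. For $(z,w)\in\overline M$, minimize $\xi$ subject to $\xi\ge0$, $f_j(x)-z_j\le\xi$ and $g_i(x)-w_i\le\xi$ for all $i,j$. The infimum is $0$ and is attained, so $(z,w)\in M$. $\square$

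**LEMMA 5.2** *(a) For $y\in\mathbb R^m$ the following are equivalent:*

1. *$y\in E$;*
2. *$\lambda^Ty\ge\theta(\lambda,q)$ for all $(\lambda,q)\in\Delta\times K^*$, with equality for some pair;*
3. *$(y,0)$ is a supported point of $\overline M$.*

*(b) If $(z,w)\in M$ is supported by $(\lambda,q)$, then $z+(q^Tw)e\in D_W$, and $z=f(x)$ for some $x$ with $w-g(x)\in K$.*

**Proof** (a) Every certificate satisfies $v(c)\le\theta(\lambda,q)$. When $\theta(\lambda,q)$ is finite, (R1) gives a certificate with equality. So 1 and 2 are equivalent by Proposition 2.1. Clearly 3 implies 2.

Assume 2, with equality at $(\lambda,q)$. If $(y,0)\notin\overline M$, there is $(\mu,r)$ with
$$\inf_{\overline M}(\mu^Tz+r^Tw)>\mu^Ty.$$
Since $\overline M+(\mathbb R^m_+\times K)\subseteq\overline M$, we have $\mu\ge0$ and $r\in K^*$. The pair $(\lambda+\mu,q+r)/(1+e^T\mu)$ then violates 2. So $(y,0)\in\overline M$, and it is supported by $(\lambda,q)$.

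(b) Take $x$ with $f(x)\le z$ and $w-g(x)\in K$. Then
$$\theta(\lambda,q)\le\lambda^Tf(x)+q^Tg(x)\le\lambda^Tz+q^Tw=\theta(\lambda,q).$$
Hence $f(x)=z$, $q^Tg(x)=q^Tw$ and $(x,q,\lambda)\in\mathcal B_W$. $\square$

The next result shows that a Wolfe value outside $E$ can be raised in all components at once, and at the same rate.

**PROPOSITION 5.3** *Assume $(A_M)$ and let $y\in D_W\setminus E$. Then there are $\beta>0$ and $y_\tau\in D_W$, $0<\tau\le1$, such that*
$$y_\tau=y+\tau\beta e+o(\tau)\qquad(\tau\downarrow0).$$

**Proof** Write $y=f(x^0)+(q^Tg(x^0))e$ with $(x^0,q,\lambda)\in\mathcal B_W$. Then $\lambda^Ty=\theta(\lambda,q)$. By Lemma 5.2(a) there is $(\lambda',q')\in\Delta\times K^*$ with $\theta(\lambda',q')>\lambda'^Ty$.

*Step 1: a scalarization.* Choose $\delta>0$ smaller than all components of $\lambda$ and $\lambda'$. Consider the augmented Chebyshev function (cf. [15])
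$$\sigma(u)=\delta\,e^Tu+(1-m\delta)\max_ju_j .$$
It is the support function of the set $\{\mu:\mu\ge\delta e,\ e^T\mu=1\}\subseteq\Delta$, which contains $\lambda$ and $\lambda'$. In particular,
$$\min_ju_j\le\sigma(u)\le\max_ju_j,\qquad\sigma(u+\xi e)=\sigma(u)+\xi.$$

Put $\operatorname{osc}(u)=\max_ju_j-\min_ju_j$ and $\kappa=\min_j\lambda_j-\delta>0$. Then
$$\sigma(u)-\lambda^Tu=\sum_j(\lambda_j-\delta)\big(\max_iu_i-u_j\big)\ge\kappa\operatorname{osc}(u).$$
Since $\lambda^T(z-y)+q^Tw\ge0$ on $\overline M$, we obtain
$$0\le\kappa\operatorname{osc}(z-y)\le\sigma(z-y)+q^Tw\qquad\text{for all }(z,w)\in\overline M.\tag{5.1}$$

Define the concave function
$$\psi(r)=\inf_{(z,w)\in\overline M}\big[\sigma(z-y)+r^Tw\big].\tag{5.2}$$
The set $\operatorname{dom}\psi$ on which it is finite is contained in $K^*$. Testing with $(f(x^0),g(x^0))$ gives
$$\psi(r)\le(r-q)^Tg(x^0).\tag{5.3}$$
Together with (5.1), this yields $\psi(q)=0$. On the other hand, $\psi(q')\ge\theta(\lambda',q')-\lambda'^Ty>0$.

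Moving $q'$ slightly towards a relative interior point of $\operatorname{dom}\psi$, we find $d$ with $q+d\in\operatorname{ri}(\operatorname{dom}\psi)$ and $\psi(q+d)>0$. Then $q_\tau:=q+\tau d$ lies in $\operatorname{ri}(\operatorname{dom}\psi)$ for all $\tau\in(0,1]$.

By concavity, $\psi(q_\tau)/\tau$ is nonincreasing in $\tau$. It is at least $\psi(q+d)$ and, by (5.3), at most $d^Tg(x^0)$. Hence
$$\psi(q_\tau)=\beta\tau+o(\tau)\quad\text{for some }\beta\in(0,\infty).\tag{5.4}$$

*Step 2: new Wolfe points.* The function
$$H(w)=\inf\{\sigma(z-y):(z,w)\in\overline M\}$$
is convex, and it is proper by (5.1). Consider points $(z,w)\in\overline M$ for which $w$ is bounded and $\sigma(z-y)$ is bounded above. By (5.1), both $\sigma(z-y)$ and $\operatorname{osc}(z-y)$ are then bounded, so $z$ is bounded. It follows that $H$ is lower semicontinuous and that the infimum defining $H(w)$ is attained whenever it is finite.

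Since $H^*(-r)=-\psi(r)$, fact (R3) shows that (5.2) has a minimizer $(z_\tau,w_\tau)$ for $r=q_\tau$. By the optimality condition for a real-valued convex function on a convex set, this point is supported by $(\mu_\tau,q_\tau)$ for some $\mu_\tau\in\partial\sigma(z_\tau-y)\subseteq\Delta$. By $(A_M)$ and Lemma 5.2(b),
$$y_\tau:=z_\tau+(q_\tau^Tw_\tau)e\in D_W,\qquad\sigma(y_\tau-y)=\psi(q_\tau).$$

*Step 3: the expansion.* Let $\tau\le1/2$. Using $q=2q_\tau-q_{2\tau}$, (5.1) and (5.4), we get
$$\begin{aligned}\kappa\operatorname{osc}(y_\tau-y)&=\kappa\operatorname{osc}(z_\tau-y)\le\sigma(z_\tau-y)+q^Tw_\tau\\&=2\psi(q_\tau)-\big[\sigma(z_\tau-y)+q_{2\tau}^Tw_\tau\big]\\&\le2\psi(q_\tau)-\psi(q_{2\tau})=o(\tau).\end{aligned}$$
Every component of $y_\tau-y$ differs from $\sigma(y_\tau-y)=\beta\tau+o(\tau)$ by at most $\operatorname{osc}(y_\tau-y)$. The assertion follows. $\square$

We can now add Wolfe's dual to (1.1).

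**THEOREM 5.4** *Assume $(A_f)$, $(A_g)$ and $(A_M)$. Then, for every $\alpha$,*
$$\operatorname{vmax}D_W=\operatorname{vmax}D^\infty=\operatorname{vmax}D_1=\operatorname{vmax}D_\alpha=\operatorname{vmax}D_{FL}.$$
*Moreover:*

*(a) A vector $y\in D_W$ belongs to this set as soon as some neighbourhood of $y$ contains no $y'\in D_W$ with $y'_j>y_j$ for all $j$.*

*(b) Every element of this set equals $f(\bar x)$ for a properly efficient solution $\bar x$ of $(P)$.*

*(c) If $(A_{CQ})$ also holds, this set consists of exactly the properly efficient values of $(P)$.*

**Proof** "$E\subseteq\operatorname{vmax}D_W$". Let $y\in E$. By Lemma 5.2(a) and $(A_M)$, the point $(y,0)$ lies in $M$ and is supported by some $(\lambda,q)$. By Lemma 5.2(b), $y\in D_W$ and $y=f(\bar x)$ with $\bar x\in\mathcal A$. Since $D_W\subseteq D_{FL}$, the vector $y$ is maximal in $D_W$.

For all $x\in\mathcal A$ we have $\lambda^Tf(x)\ge\theta(\lambda,q)=\lambda^Tf(\bar x)$. So $\bar x$ is properly efficient, which proves (b).

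"$\operatorname{vmax}D_W\subseteq E$". If $y\in D_W\setminus E$, Proposition 5.3 gives elements of $D_W$ that are arbitrarily close to $y$ and strictly larger in every component. This proves the inclusion and (a).

The remaining equalities come from Theorem 4.3, and (c) follows from (b) and Theorem 3.2. $\square$

The role of $(A_M)$ can be described exactly. For $b\in\mathbb R^k$, let $\mathcal A(b)$, $D_1(b)$ and $D_W(b)$ be the sets obtained on replacing $g$ by $g-b$.

**THEOREM 5.5** *Under $(A_f)$ and $(A_g)$ the following are equivalent:*

1. *$(A_M)$ holds;*
2. *$\operatorname{vmax}D_W(b)=\operatorname{vmax}D_1(b)\subseteq f(\mathcal A(b))$ for every $b\in\mathbb R^k$;*
3. *$\operatorname{vmax}D_1(b)\subseteq f(\mathcal A(b))$ for every $b\in\mathbb R^k$.*

**Proof** Replacing $g$ by $g-b$ replaces $M$ by $M-(0,b)$ and preserves $(A_M)$. So 1 implies 2 by Theorem 5.4. Obviously 2 implies 3.

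Assume 3 and let $(z,b)$ be a supported point of $\overline M$. Lemma 5.2(a), applied to $g-b$, gives $z\in\operatorname{vmax}D_1(b)$. Thus $z\in f(\mathcal A(b))$, and so $(z,b)\in M$. $\square$

**Example 5.1** It is not enough to assume statement 3 for $b=0$, even for smooth data satisfying $(A_{CQ})$. Let $m=n=2$, $K=\mathbb R_+$ and
$$f(x)=(x_1,-x_1)^T,\qquad g(x)=x_1+\rho(x)^2,\qquad \rho(x)=\sqrt{\max\{x_1,0\}^2+x_2^2}-x_2 .$$
The square root is the distance to a half-line. So $\rho$ is convex, Lipschitz, nonnegative, and differentiable wherever it is positive. Consequently $g$ is convex and differentiable. Furthermore:

- $\rho(x)=0$ exactly when $x_1\le0\le x_2$;
- $\inf_{x_2}\rho(x_1,x_2)=0$ for every $x_1$;
- $g(-1,0)<0$, so $(A_{CQ})$ holds.

By the second property, $\theta(\lambda,q)=0$ if $q=\lambda_2-\lambda_1$, and $\theta(\lambda,q)=-\infty$ otherwise. Lemma 5.2(a) gives
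$$E=\{(\xi,-\xi)^T:\xi\le0\}=f(\mathcal A).$$
In particular, $f(\mathcal A)+\mathbb R^2_+$ is closed.

Let $(x,q,\lambda)\in\mathcal B_W$ with $q>0$. Minimality in $x_2$ forces $\rho(x)=0$, so $g(x)=x_1\le0$. Hence every $y\in D_W$ satisfies $y_1+y_2=2qg(x)\le0$. Taking $q=0$ and $\lambda=e/2$ shows that $D_W$ contains the whole line $y_1+y_2=0$. Therefore
$$\operatorname{vmax}D_W=\{(\xi,-\xi)^T:\xi\in\mathbb R\}\supsetneq E.$$
By Theorem 4.4, however, $\operatorname{vmax}D^\varepsilon=E$ for every $\varepsilon>0$.

The opposite inclusion can also fail without $(A_M)$. For $f_1(x)=f_2(x)=\exp x$ on $\mathbb R$ and $g\equiv-1$, we have $D_W=\emptyset$ and $E=\{0\}$.

**Example 5.2** The Weir–Mond dual [6] maximizes $f(x)$ over those $(x,q,\lambda)\in\mathcal B_W$ with $q^Tg(x)\ge0$. It cannot be added to Theorem 5.4, even for linear problems. Take $f(x)=(x,-x)^T$, $g(x)=x$ and $K=\mathbb R_+$. As in Example 5.1, $E=\{(\xi,-\xi)^T:\xi\le0\}$. The image set of the Weir–Mond dual is the whole line $y_1+y_2=0$, and all its elements are maximal.

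Combining Theorems 4.4 and 5.4, we conclude that for real-valued convex objectives, under $(A_g)$ and $(A_M)$,
$$\operatorname{vmax}D_W=\operatorname{vmax}D^\varepsilon=\operatorname{vmax}D_1=\operatorname{vmax}D_\alpha=\operatorname{vmax}D_{FL}\tag{5.5}$$
for every $\varepsilon\in(0,\infty]$ and every $\alpha$.

**Remark 5.1**

(a) Like (1.1), these results concern objective values. The variable $x$ of an efficient solution of $(D_W)$ need not itself be feasible for $(P)$, as constant objectives show. The converse theorems based on strict convexity or a nonsingular Hessian do give such information, under their additional hypotheses.

(b) Condition $(A_M)$ is necessary in the sense of Theorem 5.5. We do not claim that it is necessary for the equality $\operatorname{vmax}D_W=\operatorname{vmax}D_1$ at a single right-hand side.

## References

[1] Boţ, R. I. and Wanka, G. (2004). An analysis of some dual problems in multiobjective optimization (I), *Optimization*, **53**, 281–300.

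[2] Boţ, R. I. and Wanka, G. (2004). An analysis of some dual problems in multiobjective optimization (II), *Optimization*, **53**, 301–324.

[3] Boţ, R. I., Grad, S.-M. and Wanka, G. (2009). *Duality in Vector Optimization*, Springer, Berlin.

[4] Wolfe, P. (1961). A duality theorem for non-linear programming, *Quarterly of Applied Mathematics*, **19**, 239–244.

[5] Weir, T. (1987). Proper efficiency and duality for vector valued optimization problems, *Journal of the Australian Mathematical Society, Series A*, **43**, 21–34.

[6] Weir, T. and Mond, B. (1989). Generalised convexity and duality in multiple objective programming, *Bulletin of the Australian Mathematical Society*, **39**, 287–299.

[7] Boţ, R. I. and Grad, S.-M. (2011). Extending the classical vector Wolfe and Mond-Weir duality concepts via perturbations, *Journal of Nonlinear and Convex Analysis*, **12**, 81–101.

[8] Hamel, A. H., Heyde, F., Löhne, A., Tammer, C. and Winkler, K. (2004). Closing the duality gap in linear vector optimization, *Journal of Convex Analysis*, **11**, 163–178.

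[9] Boţ, R. I., Grad, S.-M. and Wanka, G. (2012). Classical linear vector optimization duality revisited, *Optimization Letters*, **6**, 199–210.

[10] Mangasarian, O. L. (1962). Duality in nonlinear programming, *Quarterly of Applied Mathematics*, **20**, 300–302.

[11] Geoffrion, A. M. (1968). Proper efficiency and the theory of vector maximization, *Journal of Mathematical Analysis and Applications*, **22**, 618–630.

[12] Rockafellar, R. T. (1970). *Convex Analysis*, Princeton University Press, Princeton.

[13] Strodiot, J.-J., Nguyen, V. H. and Heukemes, N. (1983). ε-Optimal solutions in nondifferentiable convex programming and some related questions, *Mathematical Programming*, **25**, 307–328.

[14] Belousov, E. G. and Klatte, D. (2002). A Frank–Wolfe type theorem for convex polynomial programs, *Computational Optimization and Applications*, **22**, 37–48.

[15] Steuer, R. E. and Choo, E.-U. (1983). An interactive weighted Tchebycheff procedure for multiple objective programming, *Mathematical Programming*, **26**, 326–344.
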